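# ON THE CONVERGENCE OF TWO-STAGE SAMPLE EMPIRICAL PROCESSES: SHARP CONDITIONS ON THE CLUSTER SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove a functional central limit theorem for weighted samples made of independent blocks, such as primary sampling units or strata. Dependence within a block is restricted only by a variance bound and a condition on the largest block. Consider a self-weighting sample of $n$ primary units drawn with replacement, with $m\le n$ elements from each and bounded design effects. The theorem holds when $m/n\to0$ if the design is unstratified, and when $(m/n)(\log^*n)^2\to0$ under any stratification, where $\log^*$ is the inverse of the tower function. Neither condition can be weakened.

**RÉSUMÉ.** Nous démontrons un théorème central limite fonctionnel pour des échantillons pondérés formés de blocs indépendants. Pour un échantillon autopondéré de $n$ unités primaires tirées avec remise, avec $m\le n$ éléments par unité et des effets de plan bornés, la condition optimale est $m/n\to0$ sans stratification, et $(m/n)(\log^*n)^2\to0$ pour une stratification quelconque.

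## 1. INTRODUCTION

Confidence bands and many tests for survey data rest on weak convergence of the weighted empirical process. Rubin-Bleuer (2003) studied this process in a space carrying both the design and a super-population model. That paper defines the sample distribution function for a two-stage design, but its tightness theorem concerns one-stage designs and independent observations. Here we treat the two-stage case, with primary sampling units (psu's) that may be large and internally dependent.

The difficulty lies in the rate. With $n$ psu's and $m$ elements from each, the standard error of a proportion can have any order between $n^{-1/2}$ and $(nm)^{-1/2}$. Survey practice describes this order by design effects, which are second moments. We ask when second moments also determine the behaviour of the whole process.

For a single estimator, central limit theorems were given by Krewski and Rao (1981) and Chauvet and Vallée (2020). Hansen and Lee (2019) allow heterogeneous clusters with arbitrary internal dependence. For equal clusters their size condition is $m/n\to0$.

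For processes, Boistard, Lopuhaä and Ruiz-Gazen (2017) and Bertail, Chautru and Clémençon (2017) consider one-stage designs. Han and Wellner (2021), as corrected by Han (2026), allow general designs, with an i.i.d. population and inclusion probabilities bounded away from zero. Dey and Chaudhuri (2024) treat quantile processes for multistage simple random sampling under a super-population model. Davezies, D'Haultfœuille and Guyonvarch (2021) and Yomakou, Taamouti and Tsyawo (2026) take the cluster as the unit of observation.

The bracketing theorem for triangular arrays (van der Vaart and Wellner 1996, Theorem 2.11.9) requires a bound on the oscillation of each cluster's own process. Design effects do not provide it at rates faster than $n^{-1/2}$. Direct chaining with Bernstein's inequality needs only design effects, but it loses a power of $\log n$ in the admissible cluster size.

We determine how much of this loss is real. Put $T_1=2$ and $T_{k+1}=2^{T_k}$, and let $\log^*x$ be the least $k\ge1$ with $x\le T_k$. For self-weighting samples with psu's drawn with replacement, $m\le n$ and bounded design effects, we prove the following.

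1. Without stratification, the sample empirical process is asymptotically Gaussian under the scalar condition $m/n\to0$.
2. With arbitrary stratification, it is asymptotically Gaussian if $(m/n)(\log^*n)^2\to0$.
3. Whenever either condition fails, so does the corresponding conclusion for some sequence of populations.

In particular, there are stratified designs with $m/n\to0$ for which every variable has design effect at most $1+o(1)$ and the finite dimensional distributions converge to those of a Brownian bridge, yet the Kolmogorov statistic tends to infinity.

In Section 2 we describe the designs and state the conditions. In Section 3 we prove a maximal inequality for distribution functions on $\mathbb R^d$. In Section 4 we deduce weak convergence, an extension to classes of functions, and confidence bands that require no knowledge of the rate. In Section 5 we construct the counterexamples.

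## 2. DESIGN-MODEL SPACE

We use the product space of Rubin-Bleuer (2003). A super-population generates prior information $Z$ and values $X_{jl}\in\mathbb R^d$, for elements $l=1,\dots,M_j$ of psu's $j=1,\dots,N$. The sizes $M_j$ are part of $Z$, and $M=\sum_jM_j$. The design depends on the population only through $Z$.

All quantities except $d$ may depend on $N$, and limits are taken as $N\to\infty$. A *box* is a product of $d$ intervals of any kind. For a signed measure $\mu$ we write $\mu(f)=\int f\,d\mu$, $\mu(t)=\mu\{x:x\le t\}$ and $\mu(\infty)=\mu(\mathbb R^d)$.

**Definition 2.1. Block sample.** A block sample is a finite family of independent random finite measures $\xi_i\ge0$ such that $P=\sum_iE\xi_i$ is a probability measure. We write $F(t)=P(t)$. The sample distribution function is
$$\hat F(t)=\sum_i\xi_i(t)\Big/\sum_i\xi_i(\infty),$$
with $0/0=0$.

Probabilities, written $\Pr$, and expectations may be conditional on part of the product space, as in the examples below. Given $\nu>0$, set
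$$Y_i=\sqrt\nu\,(\xi_i-E\xi_i),\qquad W=\sum_iY_i,\qquad D=\max_i\sup_t|Y_i(t)|.$$
Let $\Lambda$ be the least number such that
$$\sqrt\nu\,E\xi_i\le\Lambda P\quad\text{as measures, for all } i. \tag{2.1}$$
We consider the following conditions:

$C_0$: $\ \sum_i\operatorname{Var}\xi_i(A)\le P(A)/\nu$ for every box $A$, and $\nu\to\infty$.

$C_1$: $\ (\log^*\Lambda)^2\,ED^2\to0$.

$C_2$: $\ \Lambda=O(1)$.

**Remark 2.1.** Condition $C_0$ says that $\nu$ is an effective sample size. For a sample of $nm$ elements, *bounded design effects* means that $C_0$ holds with $\nu=nm/\kappa$ for a constant $\kappa$. Our limits are non-degenerate when the linearized variance of $\hat F(t)$ has order $1/\nu$ for some $t$.

**Remark 2.2.** We always have $\Lambda\le\sqrt\nu$. If no block has mass above $w$, then $D\le w\sqrt\nu$, so $w\sqrt\nu\,\log^*\nu\to0$ implies $C_1$. If also each $E\xi_i$ is proportional to $P$, then $\Lambda\le w\sqrt\nu$, and $w\sqrt\nu\to0$ implies both $C_1$ and $C_2$.

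**Example 2.1. The design space.** Condition on the finite population. In stratum $h$ make $n_h$ draws with replacement, with probabilities $p_j$, and let $n=\sum_hn_h$. Subsample each draw independently, by any design, with indicators $I_{jl}$ and inclusion probabilities $\pi_{l|j}>0$. A draw that selects psu $j$ gives the block
$$\xi_{hi}=\frac1{Mn_hp_j}\sum_l\frac{I_{jl}}{\pi_{l|j}}\,\delta_{X_{jl}}.$$
Then $F$ is the population distribution function, and $\Lambda\le\sqrt\nu/\min_hn_h$.

Suppose there is one stratum, $p_j=M_j/M$, and $m$ elements are taken by simple random sampling without replacement (SRSWOR). Let $P_j$ be the distribution within psu $j$, and let $\rho\le1$ satisfy $\sum_jp_j(P_j(A)-P(A))^2\le\rho P(A)$ for all boxes. Splitting the variance between and within psu's gives $C_0$ with
$$\nu=\frac{nm}{1+m\rho},$$
provided $n\to\infty$. This is essentially the effective sample size of Kish (1965). Both $D$ and $\Lambda$ are at most $\sqrt\nu/n$.

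If psu's are drawn without replacement from many small strata, whole strata can serve as blocks. Our design-space results do not cover a fixed-size first stage without replacement in a few large strata.

**Example 2.2. The product space.** Allow any first-stage design, with sampling weights $\delta_j$, followed by SRSWOR of $m_j$ elements in each selected psu. Suppose that, given $Z$, the psu's are independent and each $X_{jl}$ has the same fixed law $P$. Let $0\le\rho\le1$ satisfy
$$\operatorname{Cov}\big(1_A(X_{jl}),1_A(X_{jl'})\mid Z\big)\le\rho P(A)$$
for all boxes and all $l\ne l'$. The value $\rho=1$ is always admissible.

Condition on $Z$ and on the first-stage sample. Put $w_j=\delta_jM_j/\sum_k\delta_kM_k$, and let $\xi_j$ be $w_j$ times the empirical measure of the subsample from psu $j$. Then $\hat F$ is the two-stage ratio estimator of Rubin-Bleuer (2003, Definition 2.2). We have $E\xi_j=w_jP$, and the inequality in $C_0$ holds with
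$$1/\nu=\sum_jw_j^2(\rho+1/m_j). \tag{2.2}$$

## 3. A GLIVENKO-CANTELLI TYPE INEQUALITY

By part (a) of the Appendix, we may transform the blocks so that $P$ is a measure on $[0,1]^d$ with uniform margins. We call this the *uniform scale*. On it, $t^{(l)}$ denotes the lower corner of the dyadic cube of side $2^{-l}$ containing $t$. The cubes are half-open, except at the upper boundary of $[0,1]^d$. Constants $C$ depend only on $d$.

**Theorem 3.1.** Suppose the variance inequality in $C_0$ holds. Then
$$E\sup_t|W(t)|\le C\big(1+\|D\|_2\log^*\Lambda\big). \tag{3.1}$$
On the uniform scale, for all $k\ge1$ and all constants $|c_i|\le1$,
$$E\sup_t\Big|\sum_ic_i\big(Y_i(t)-Y_i(t^{(k)})\big)\Big|\le C\Big(\frac1k+\|D\|_2\log^*\Lambda\Big). \tag{3.2}$$

We begin with a form of the adaptive truncation of Bass (1985) and Ossiander (1987). Here the truncation is applied to the centred contribution of a whole block.

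Let $\mathcal F$ be a class of functions. For each level $l\ge1$, let it be partitioned into at most $e^{H_l}$ cells, where $H_l\ge1$ and each partition refines the previous one. Suppose that $g_l\le f\le g_l+b_l$, where the bounded functions $g_l,b_l$ depend only on the level $l$ cell of $f$, and that
$$P(b_l)\le a2^{-l},\qquad \sum_iEY_i(b_l)^2\le a2^{-l},\qquad\sum_iEY_i(g_l-g_{l-1})^2\le a2^{-l}, \tag{3.3}$$
the last for $l\ge2$.

Fix integers $1\le k\le L$ and positive numbers $\theta_l\to0$. Block $i$ is *marked* for $f$ at level $l\ge k$ if $|Y_i(b_l)|>\theta_l$, or if $l>k$ and $|Y_i(g_l-g_{l-1})|>\theta_l$. Let $\tau_i=\tau_i(f)\le\infty$ be the first level at which it is marked, and put
$$R=\sup_f\sum_{i:\tau_i\le L}\big|Y_i(f-g_{\max(\tau_i-1,k)})\big|.$$

**Lemma 3.1.** Let $e_i$ be independent random signs, independent of the blocks. With $C_a$ depending only on $a$,
$$E\sup_f\Big|\sum_ie_iY_i(f-g_k)\Big|\le ER+C_a\sum_{l>k}\big(\sqrt{2^{-l}H_l}+\theta_lH_l\big)+C_a\sum_{l>L}(\theta_{l-1}+\Lambda2^{-l})(H_l+2^{-l}\theta_l^{-2}).$$

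**Proof:** If $0\le\varphi\le b$, positivity of $\xi_i$ gives $-\sqrt\nu\,E\xi_i(b)\le Y_i(\varphi)\le\sqrt\nu\,\xi_i(b)$. By (2.1),
$$|Y_i(\varphi)|\le|Y_i(b)|+\Lambda P(b). \tag{3.4}$$
For $J>L$ we have the telescoping identity
$$Y_i(f-g_k)=\sum_{l=k+1}^JY_i(g_l-g_{l-1})1_{\{\tau_i>l\}}+\sum_{l=k}^JY_i(f-g_{\max(l-1,k)})1_{\{\tau_i=l\}}+Y_i(f-g_J)1_{\{\tau_i>J\}}.$$
Multiply by $e_i$ and sum over $i$.

In the first sum, the terms of level $l$ depend on $f$ only through its level $l$ cell. They are independent over $i$, centred, and bounded by $\theta_l$, with total variance at most $a2^{-l}$. By (A.1), their contribution is at most $C_a(\sqrt{2^{-l}H_l}+\theta_lH_l)$.

In the second sum, the levels $l\le L$ contribute at most $ER$. If $\tau_i=l>L$, block $i$ was not marked at level $l-1$, so (3.4) gives
$$|Y_i(f-g_{l-1})|\le\theta_{l-1}+2a\Lambda2^{-l}.$$
For a given cell, the number of blocks marked at level $l$ is a sum of independent indicators with mean at most $2a2^{-l}\theta_l^{-2}$. By (A.2), its maximum over cells has mean at most $H_l+4a2^{-l}\theta_l^{-2}$. This yields the last series in the lemma.

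By (3.4), the final term of the identity is at most $\theta_J+a\Lambda2^{-J}$ in absolute value. There are finitely many blocks, so its contribution vanishes as $J\to\infty$. •

**Proof of Theorem 3.1:** We work on the uniform scale. Inequality (3.1) follows from (3.2) with $k=1$, because $t^{(1)}$ takes $2^d$ values and $EW(t)^2\le1$. By (A.3), it suffices to prove (3.2) with random signs in place of the $c_i$.

Apply Lemma 3.1 to $f=1_{[0,t]}$, with
$$g_l=1_{[0,t^{(l)}]},\qquad g_l+b_l=1_{[0,\,t^{(l)}+2^{-l}(1,\dots,1)]}.$$
Each of $b_l$ and $g_l-g_{l-1}$ is the indicator of a disjoint union of at most $d$ boxes, each having a side of length $2^{-l}$. Hence (3.3) holds with $a=d^2$. Take
$$H_l=dl,\qquad\theta_l=l^{-3},\qquad L=k+2\lceil\log_2\max(\Lambda,1)\rceil.$$
Since $\Lambda\sum_{l>L}l2^{-l}\le C\Lambda2^{-L/2}\le C2^{-k/2}$, both series in the lemma are at most $C/k$. Also $R\le2DK$, where
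$$K=\max_t\#\{i:\tau_i(t)\le L\}.$$
By the Cauchy-Schwarz inequality, the theorem follows from
$$\|K\|_2\le C\log^*\Lambda. \tag{3.5}$$

To prove (3.5), we first reduce it to one coordinate. An interval $(0,x]$ with $x\in2^{-l}\mathbb Z\cap(0,1]$ is a union of at most $l$ dyadic intervals of length at least $2^{-l}$. Up to null sets, each of $b_l$ and $g_l-g_{l-1}$ therefore splits into at most $dl^{d-1}$ dyadic boxes. All their sides have length at least $2^{-l}$. For each box there is a coordinate $r$ whose side has length exactly $2^{-l}$ and has $t_r^{(l)}$ as an endpoint.

For $x\in[0,1]$, let $\mathcal A(r,l,x)$ be the family of all dyadic boxes of this kind whose $r$th side has endpoint $x^{(l)}$. Define the event
$$\mathcal E(i,r,l,x)=\big\{|Y_i(A)|>1/(dl^{d+2})\ \text{ for some }A\in\mathcal A(r,l,x)\big\}.$$
If block $i$ is marked for $t$ at level $l$, then $\mathcal E(i,r,l,t_r)$ occurs for some $r$.

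The family $\mathcal A(r,l,x)$ contains boxes of at most $(l+1)^{d-1}$ shapes. Those of one shape are disjoint and have total $P$-measure at most $2\cdot2^{-l}$. Chebyshev's inequality gives
$$\sum_i\Pr\big(\mathcal E(i,r,l,x)\big)\le Cl^{3d+3}2^{-l}. \tag{3.6}$$

Fix $r$ and a band of levels $[q,q')$. Let $K'$ be the maximum over $x$ of the number of blocks $i$ for which $\mathcal E(i,r,l,x)$ occurs at some level of the band.

Suppose $K'\ge s+1$, with $s\ge1$. Then there are events for $s+1$ distinct blocks at a common $x$. If $l$ is the highest of their levels, all these events depend on $x$ only through $x^{(l)}$, which has $2^l$ possible values. Distinct blocks are independent. So (3.6) and a union bound give, with $\gamma=3d+4$,
$$\Pr(K'\ge s+1)\le\sum_{l<q'}2^l\cdot Cl^{\gamma-1}2^{-l}\cdot\frac1{s!}\Big(\sum_{u\ge q}Cu^{\gamma-1}2^{-u}\Big)^s\le (q')^\gamma\,2^{-q/2}\,\frac{C^{s+1}}{s!}. \tag{3.7}$$
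The factors $2^l$ and $2^{-l}$ cancel, and this allows $q'$ to be exponentially large in $q$.

Put $q_0=1$. Choose an integer $q_1\ge2$ such that $2^{q/(2\gamma)}\ge2\gamma q$ for all $q\ge q_1$, and set $q_{j+1}=\lceil2^{q_j/(2\gamma)}\rceil$ for $j\ge1$. Then $q_{j+1}^\gamma2^{-q_j/2}\le C$ for all $j$, so (3.7) gives $\|K'\|_2\le C$ on every band $[q_j,q_{j+1})$.

It remains to count the bands that meet $[k,L]$. We have $q_{j+1}\ge2q_j$, and $q_{j+2}\ge2^{q_j}$ for $j\ge1$. If $L\le2k$, there are at most two such bands. Otherwise $L<4\lceil\log_2\max(\Lambda,1)\rceil$, and there are at most $C\log^*\Lambda$. Summing over bands and coordinates proves (3.5). •

## 4. TIGHTNESS OF THE SAMPLE EMPIRICAL PROCESS

**Definition 4.1. Sample Empirical Process.** The sample empirical process is $\hat\alpha=\sqrt\nu(\hat F-F)$. We denote by $G$ the centred Gaussian process with the same covariance as $W$, and put $G^\circ(t)=G(t)-F(t)G(\infty)$.

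For random bounded functions $U,V$, let $\beta(U,V)$ be the supremum of $|E\phi(U)-E\phi(V)|$ over all $\phi$ that are bounded by 1 and 1-Lipschitz for the supremum norm. Outer expectations are used where necessary. The Lindeberg sum is
$$\mathcal L(t,\eta)=\sum_iE\big[Y_i(t)^21_{\{|Y_i(t)|>\eta\}}\big].$$

**Theorem 4.1. Finite Dimensional Distributions.** Assume $C_0$ and $ED^2\to0$. Then $\sup_t\mathcal L(t,\eta)\to0$ for every $\eta>0$. For any fixed number of points, which may vary with $N$, the $\beta$-distance between the restrictions of $W$ and $G$ to these points tends to zero.

**Proof:** The events "block $i$ is the only one with $|Y_i(t)|>\eta$" are disjoint. By independence,
$$ED^2\ge\Pr(D\le\eta)\,\mathcal L(t,\eta),$$
which proves the first assertion. The covariance matrices are bounded, so every subsequence has a further subsequence along which they converge. The Lindeberg-Feller theorem applies along it. •

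**Theorem 4.2. Tightness and Weak Convergence.** Under $C_0$ and $C_1$,
$$\beta(W,G)\to0\qquad\text{and}\qquad\beta(\hat\alpha,G^\circ)\to0. \tag{4.1}$$
If in addition $F$ converges uniformly to a distribution function $F_\infty$ and the covariance of $G^\circ$ converges pointwise, then $\hat\alpha$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight centred Gaussian process.

**Proof:** On the uniform scale, $C_0$ gives $E(G(s)-G(t))^2\le C|s-t|$. By Dudley's entropy bound, $G$ has a continuous version with
$$E\sup_{|s-t|\le\delta}|G(s)-G(t)|\le C\sqrt{\delta\log(2/\delta)},\qquad0<\delta\le1. \tag{4.2}$$
Replace $W(t)$ and $G(t)$ by $W(t^{(k)})$ and $G(t^{(k)})$. The errors are bounded by (3.2) and (4.2), and Theorem 4.1 applies on the finite grid. Thus $\limsup\beta(W,G)\le C/k$ for every $k$. Returning to the original scale does not increase supremum distances, so $\beta(W,G)\to0$.

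With probability tending to one,
$$\hat\alpha(t)=\frac{W(t)-F(t)W(\infty)}{1+W(\infty)/\sqrt\nu}.$$
The denominator tends to 1 in probability, and the supremum of the absolute numerator is bounded in probability by (3.1). This proves (4.1).

Under the additional assumptions, (4.2) makes $G^\circ$ asymptotically equicontinuous for the totally bounded semimetric $\sum_r|F_{\infty,r}(s_r)-F_{\infty,r}(t_r)|$, where $F_{\infty,r}$ are the margins of $F_\infty$. Its finite dimensional distributions converge. Hence $G^\circ$ converges weakly, and so does $\hat\alpha$. •

**Corollary 4.1.**

(a) In Example 2.2, suppose $\nu\max_jw_j^2\to0$ in probability. Then (4.1) holds in probability for the conditional laws, whatever the first-stage design.

(b) In Example 2.1, let $n\to\infty$, and let every draw contribute $m\le n$ elements of weight $1/(nm)$. Suppose the design effects are bounded. Then (4.1) holds if $(m/n)(\log^*n)^2\to0$. With one stratum, it holds if $m/n\to0$.

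**Proof:** In (a), (2.2) gives $\nu\ge1/(2\max_jw_j)$. The assumption therefore forces $\max_jw_j\to0$ and $\nu\to\infty$ in probability, and Remark 2.2 applies. Since Theorem 4.2 holds for every sequence of block samples, the distances in (4.1) are uniformly small when $1/\nu+\|D\|_2\log^*\Lambda$ is small. So conditions holding in probability suffice.

Part (b) is Remark 2.2 with $w=1/n$ and $\nu=nm/\kappa$. •

Under $C_2$, the functional theorem is equivalent to the scalar one.

**Theorem 4.3.** Assume $C_0$, $C_2$ and $\max_i\sup_tEY_i(t)^2\to0$. The following are equivalent:

(i) $\beta(W,G)\to0$;

(ii) $\sup_t\beta(W(t),G(t))\to0$;

(iii) $\sup_t\mathcal L(t,\eta)\to0$ for every $\eta>0$.

**Proof:** Clearly (i) implies (ii).

Suppose (iii) fails along some sequence of points. Along a subsequence, the variance of $W$ at these points has a positive limit. Feller's converse to Lindeberg's theorem then contradicts (ii).

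Assume (iii). On the uniform scale, monotonicity of $\xi_i(t)$ and (2.1) give
$$D\le\max_{u\in\{0,2^{-k},\dots,1\}^d}\ \max_i|Y_i(u)|+d\Lambda2^{-k}.$$
By part (a) of the Appendix, Jensen's inequality and Fatou's lemma, $E\max_iY_i(u)^2$ is at most the supremum of the same quantity on the original scale. That supremum is at most $\eta^2+\sup_t\mathcal L(t,\eta)$. Let $N\to\infty$, then $\eta\to0$, then $k\to\infty$. We get $ED^2\to0$, so $C_1$ holds and Theorem 4.2 gives (i). •

Condition $C_2$ also allows classes satisfying the bracketing condition of Dudley (1978). Let $N_{[\,]}(\delta)$ be the supremum, over the sequence of block samples, of the least number of $L_1(P)$-brackets of size $\delta$ that cover $\mathcal F$. We define $\mathcal L(f,\eta)$ and $G(f)$ as before.

**Theorem 4.4. Classes of Functions.** Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$, such that
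$$\int_0^1\sqrt{\log N_{[\,]}(\delta^2)}\,d\delta<\infty.$$
Assume $C_2$, assume $C_0$ for all Borel sets, and suppose $\sup_{0\le f\le1}\mathcal L(f,\eta)\to0$ for every $\eta>0$. Then $\beta(W,G)\to0$ in $\ell^\infty(\mathcal F)$.

**Proof:** Writing $f=\int_0^11_{\{f>s\}}ds$ shows that $\sum_iEY_i(f)^2\le P(f)$ whenever $0\le f\le1$.

Intersect brackets of sizes $2^{-1},\dots,2^{-l}$, taken with values in $[0,1]$. This gives nested partitions with increasing $g_l$, satisfying (3.3) with $a=2$. The logarithm of the number of cells is at most $H_l'=1+\sum_{j\le l}\log N_{[\,]}(2^{-j})$. The integral condition gives $\sum_l\sqrt{2^{-l}H_l'}<\infty$.

Define $\sqrt{H_l}=\sum_{j\ge l}2^{l-j}\sqrt{H_j'}$. Then $H_l'\le H_l\le4H_{l-1}$, and $s_l=\sqrt{2^{-l}H_l}$ is summable. Apply Lemma 3.1 with $L=k$ and $\theta_l=\sqrt{2^{-l}/H_l}$. Its two series are at most a constant times $\sum_{l\ge k}(s_l+\Lambda s_l^2)$. By (3.4),
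$$ER\le e^{H_k}(\theta_k^{-1}+\Lambda\theta_k^{-2})\sup_{0\le f\le1}\mathcal L(f,\theta_k)\to0.$$
Using (A.3), we obtain $\lim_k\limsup_NE\sup_f|W(f-g_k)|=0$.

Gaussian chaining bounds $E\sup_f|G(f)-G(g_k)|$ by a constant times $\sum_{l>k}s_l$. For fixed $k$ there are boundedly many functions $g_k$, and the Lindeberg-Feller theorem applies to them as in Theorem 4.1. •

The effective sample size is usually unknown. The following multiplier version of the bootstrap of Rao and Wu (1988) does not use it. In Example 2.1 suppose all $n_h\ge2$. Let $e_{hi}$ be independent random signs with stratum means $\bar e_h$, and put $c_h=\sqrt{n_h/(n_h-1)}$. For $0<p<1$, let $\hat q$ be the $p$-quantile, given the sample, of
$$\sup_t\Big|\sum_{h,i}c_h(e_{hi}-\bar e_h)\big(\xi_{hi}(t)-\hat F(t)\xi_{hi}(\infty)\big)\Big|\Big/\sum_{h,i}\xi_{hi}(\infty).$$

**Theorem 4.5. Confidence Bands.** In this setting, assume $C_0$, $C_1$ and $\liminf\sup_t\operatorname{Var}G^\circ(t)>0$. Then
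$$\Pr\big(\sup_t|\hat F(t)-F(t)|\le\hat q\big)\to p.$$

**Proof:** Blocks in one stratum have a common mean. Hence
$$W^*=\sqrt\nu\sum_{h,i}c_h(e_{hi}-\bar e_h)\xi_{hi}=\sum_{h,i}c_h(e_{hi}-\bar e_h)Y_{hi}=\sum_{h,i}e_{hi}c_h(Y_{hi}-\bar Y_h).$$
The coefficients in the middle sum are bounded by $2\sqrt2$. Conditioning on the signs, we see that (3.2) controls the discretization error of $W^*$.

Given the sample, the terms of the last sum are independent and bounded by $2\sqrt2D$. Their total covariance is
$$\sum_{h,i}Y_{hi}(s)Y_{hi}(t)-\sum_h\frac1{n_h-1}\sum_{i\ne j}Y_{hi}(s)Y_{hj}(t).$$
By the Lindeberg condition and the weak law of large numbers, the first sum differs from $EW(s)W(t)$ by $o_p(1)$. The second sum is centred and has variance at most $4ED^2$.

The argument of Theorem 4.2 now shows that the conditional $\beta$-distance from $W^*$ to $G$ tends to zero in probability. Since $\sup_t|\hat F-F|\to0$ in probability, the same holds for $(W^*-\hat FW^*(\infty))/\sum\xi_{hi}(\infty)$ and $G^\circ$.

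By compactness, any subsequence has a further subsequence with two properties. First, on the uniform scale, $F$ and the covariance of $G$ converge uniformly. Second, the closure of the image of $\mathbb R^d$ under the marginal distribution functions converges in the Hausdorff metric. Along it, $\sup_t|G^\circ(t)|$ converges in law to the norm of a non-zero centred Gaussian element of a separable Banach space. Such a norm has a continuous distribution function (Tsirelson 1975). The statistic and its conditional bootstrap version, multiplied by $\sqrt\nu$, both have this limit. The coverage therefore tends to $p$. •

## 5. SHARPNESS OF THE CONDITIONS

**Remark 5.1.** With one stratum, the condition $m/n\to0$ cannot be weakened. Take a population of $n$ equal psu's with a binary variable. One psu contains only zeros, one contains only ones, and the others are evenly divided. Make $n$ draws and subsample $m\le n$ elements by SRSWOR. In Example 2.1 we have $\rho=1/n$, so $\nu\ge nm/2$.

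Each draw has $|Y_i(0)|=\sqrt\nu/(2n)$ with probability at least $2/n$. If $m/n\not\to0$, the Lindeberg condition fails. By Theorem 4.3, so does (4.1).

For stratified designs the failure is of a different kind, since all finite dimensional limits can remain correct.

**Theorem 5.1.** Let $n\to\infty$ and $1\le m\le n$, and let $\Lambda_n\to\infty$ with $\Lambda_n\le\sqrt n$. There are finite populations with values in $[0,1]$, and stratified self-weighting designs as in Example 2.1, with $n$ draws and SRSWOR of $m$ elements per draw, such that $\alpha=\sqrt{nm}(\hat F-F)$ has the following properties.

(i) $\operatorname{Var}\alpha(f)\le(1+o(1))\operatorname{Var}_P(f)$, uniformly over all functions $f$. Thus $C_0$ holds with some $\nu\le nm$, $\nu\sim nm$. Moreover $\Lambda\le\Lambda_n$ and $D\le\sqrt{m/n}$.

(ii) $F$ converges uniformly to the uniform distribution function, and the finite dimensional distributions of $\alpha$ converge to those of a Brownian bridge.

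(iii) For some $\delta_n\to0$,
$$\sup_{0\le t\le\delta_n}\alpha(t)\ge\frac1{60}\sqrt{\frac mn}\,\log^*\Lambda_n-o_p(1).$$

**Proof:** We use the kernel $1/r$, as in the classical construction of orthogonal series with large partial sums (Menchoff 1923). We repeat it on a tower of scales, so that peaks from different scales can be added at one point.

*The population.* Put $\varepsilon=\sqrt{m/n}\le1$ and
$$K=\lfloor(\log^*\Lambda_n-1)/2\rfloor,\qquad B_k=T_{K+k}\quad(0\le k\le K),\qquad B=B_K.$$
Then $K\to\infty$, $B_k=2^{B_{k-1}}$ and $B<\Lambda_n$. We take $n$ large throughout.

Let $P$ be uniform on $\{1/B,2/B,\dots,1\}$. The cells of level $k$ are the intervals $(x/B_k,(x+1)/B_k]$, with $x$ taken modulo $B_k$. Let $U_{k,x}$ be $P$ conditioned on cell $x$ of level $k$. For $1\le k\le K$ set
$$R_k=\frac{B_k}{4B_{k-1}},\qquad p_k=\frac1{4R_k},\qquad\ell_k=\sum_{r=1}^{R_k}\frac1r\ge\frac{B_{k-1}}2,$$
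$$Q_{k,x}=\frac1{2\ell_k}\sum_{1\le|r|\le R_k}\frac{U_{k,x-r}}{|r|},\qquad S_{k,x}=\frac1{2\ell_k}\sum_{1\le|r|\le R_k}\frac{U_{k,x-r}}{r}.$$
The measures $Q_{k,x}$ and $Q_{k,x}\pm S_{k,x}$ are probability measures. The average of $Q_{k,x}$ over $x$ is $P$.

For each $(k,x)$ form a *special* stratum of $2B$ psu's, from which two draws are made. A proportion $p_k/2$ of its psu's have distribution $Q_{k,x}+S_{k,x}$, the same proportion have $Q_{k,x}-S_{k,x}$, and the rest have $Q_{k,x}$. These strata use at most $4B\le4\sqrt n$ draws.

The remaining draws are made in one ordinary stratum. It contains $B$ psu's for each of its draws, all with distribution $P$.

All psu's have a common size, chosen so that all counts are integers and the second-stage sampling fraction tends to zero. Draws within a stratum have equal probabilities. The design is then self-weighting, and the population distribution is $P$.

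A draw $i$ in a special stratum selects a psu with distribution $Q_i+\sigma_iS_i$. The $\sigma_i\in\{-1,0,1\}$ are independent and symmetric, with $E\sigma_i^2=p_k$ at level $k$. For ordinary draws put $Q_i=P$ and $\sigma_iS_i=0$. Then
$$\alpha=\sum_{k=1}^K\alpha_k+\zeta,\qquad\alpha_k=\varepsilon\sum_{i\text{ of level }k}\sigma_iS_i.$$
The $\alpha_k$ are independent. Given the first stage, the subsampling error $\zeta$ is centred and
$$\operatorname{Var}\big(\zeta(f)\mid\text{first stage}\big)\le\frac1n\sum_i(Q_i+\sigma_iS_i)(f^2). \tag{5.1}$$
The right side has mean $P(f^2)$.

*Proof of (i).* The sequence $x\mapsto S_{k,x}(f)$ is a cyclic convolution of $x\mapsto U_{k,x}(f)$. By (A.4), its Fourier multiplier is at most $C/\ell_k$ in modulus. Also $\sum_xU_{k,x}(f)^2\le B_kP(f^2)$. Parseval's identity gives
$$\operatorname{Var}\alpha_k(f)=2p_k\varepsilon^2\sum_xS_{k,x}(f)^2\le\frac{Cp_kB_k}{\ell_k^2}P(f^2)\le\frac C{B_{k-1}}P(f^2). \tag{5.2}$$
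With (5.1), this gives $\operatorname{Var}\alpha(f)\le(1+C/B_0)P(f^2)$. Since $\alpha$ vanishes on constants, we may replace $f$ by $f-P(f)$.

Each block has mass $1/n$, so $D\le\varepsilon$. Finally $Q_i\le BP$, so $\Lambda\le\varepsilon B\le\Lambda_n$.

*Proof of (ii).* The convergence of $F$ follows from $B\to\infty$. By (5.2), $\sum_k\alpha_k(t)$ has variance $o(1)$. The part of $\zeta(t)$ coming from special strata has variance at most $4B/n=o(1)$.

What remains is $n^{-1/2}$ times a sum of $n(1-o(1))$ independent, identically distributed SRSWOR empirical processes. Their covariance tends to $\min(s,t)-st$. Their fourth moments are bounded, by the comparison with sampling with replacement of Hoeffding (1963, Theorem 4). Lyapunov's theorem gives (ii).

*Proof of (iii).* We choose nested cells $J_0\supset J_1\supset\dots\supset J_K$, where $J_k$ has level $k$ and left endpoint $y_k$. Start with $J_0=(0,1/B_0]$. Among the $4R_k$ cells of level $k$ in $J_{k-1}$, let $J_k$ be the first whose left endpoint maximizes $\alpha_k$. Thus $J_k$ depends only on $\alpha_1,\dots,\alpha_k$. As $y_{k-1}$ is one of the candidates,
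$$\Gamma_k=\alpha_k(y_k)-\alpha_k(y_{k-1})\ge0.$$

Condition on the draws of levels below $k$. Let $x$ be one of the last $3R_k$ cells of level $k$ in $J_{k-1}$. The interval $(y_{k-1},x/B_k]$ carries all the positive part of $S_{k,x}$ and none of its negative part. So $S_{k,x}$ gives it mass $1/2$.

These cells account for $6R_k$ draws. At least one of them has $\sigma_i\ne0$ with probability $1-(1-p_k)^{6R_k}>1/2$. Condition also on the values $|\sigma_i|$, and take the first such draw $i$, with cell $x$. Then
$$\alpha_k(x/B_k)-\alpha_k(y_{k-1})=\varepsilon\sigma_i/2+V,$$
where $V$ is symmetric and independent of $\sigma_i$. This is at least $\varepsilon/2$ with probability at least $1/4$.

Hence $\Gamma_k\ge\varepsilon/2$ with conditional probability at least $1/8$, given the earlier levels. The number of such $k$ stochastically dominates a binomial variable with parameters $K$ and $1/8$. Therefore
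$$\Pr\Big(\sum_k\Gamma_k\ge\varepsilon K/20\Big)\to1. \tag{5.3}$$

Now write
$$\alpha(y_K)=\sum_k\Gamma_k+\sum_k\alpha_k(y_{k-1})+\sum_k\big(\alpha_k(y_K)-\alpha_k(y_k)\big)+\zeta(y_K).$$
We show that the last three terms are $o_p(1)$.

Since $y_{k-1}$ is independent of $\alpha_k$, (5.2) gives $E|\alpha_k(y_{k-1})|\le CB_{k-1}^{-1/2}$.

On $J_k$, the measure $\alpha_k$ is a multiple of $P$. Thus
$$|\alpha_k(y_K)-\alpha_k(y_k)|\le|\alpha_k(J_k)|\le\Big(\sum_{J\text{ of level }k}\alpha_k(J)^2\Big)^{1/2}.$$
By (5.2), this also has mean at most $CB_{k-1}^{-1/2}$. The sum of these bounds over $k$ tends to zero.

Finally, $y_K$ is determined by the first stage and is at most $1/B_0$. By (5.1), $E\zeta(y_K)^2\le P(J_0)=1/B_0$.

Since $K\ge(\log^*\Lambda_n)/3$ for large $n$, (5.3) proves (iii) with $\delta_n=1/B_0$. •

**Remark 5.2.** By (4.2), $\sup_{0\le t\le\delta_n}|G(t)|\to0$ in probability. So (4.1) fails for these populations whenever $\sqrt{m/n}\,\log^*\Lambda_n\not\to0$. The factor $\log^*\Lambda$ in $C_1$ and in (3.1) therefore cannot be replaced by any non-decreasing function of smaller order.

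Taking $\Lambda_n=\sqrt n$ shows that the stratified condition in Corollary 4.1(b) is the weakest possible. With $m=\lfloor n/\log^*n\rfloor$ we have $m/n\to0$, while $\sup_t|\alpha(t)|\to\infty$ in probability.

## APPENDIX

**(a) The uniform scale.** We average the distributional transform (see Rüschendorf 2009) over its randomization. Let $F_1,\dots,F_d$ be the margins of $P$. For $v\in(0,1)^d$, let $\Phi_v(x)$ have coordinates
$$F_r(x_r-)+v_r\big(F_r(x_r)-F_r(x_r-)\big),$$
and put $\tilde\xi_i=\int\xi_i\circ\Phi_v^{-1}\,dv$. These measures form a block sample whose mean measure has uniform margins. In particular, each fixed hyperplane $\{u_r=c\}$ is almost surely null for all of them.

Each coordinate of $\Phi_v$ is non-decreasing, so the inverse image of a box is a box. By Jensen's inequality, $C_0$ is preserved. So is (2.1), with the same $\Lambda$.

The inverse image of $[0,u]$ is a product of lower half-lines, each open or closed, and possibly empty or the whole line. Hence $\tilde Y_i(u)$ is an average of limits of values $Y_i(t)$.

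The set of $x$ such that $F_r(x)=F_r(t)$ for some $t<x$ is $F_r$-null. It follows that, almost surely, $Y_i(t)=\tilde Y_i(F_1(t_1),\dots,F_d(t_d))$ for all $t$. Thus $D$ is unchanged, and the original process is recovered by composition.

**(b) Maxima of sums.** Consider at most $e^H$ random variables $V_c$, with $H\ge1$. Suppose each is a sum of independent centred terms bounded by $\theta$, with total variance at most $v$. Bernstein's inequality gives (van der Vaart and Wellner 1996, Lemma 2.2.10)
$$E\max_c|V_c|\le C(\sqrt{vH}+\theta H). \tag{A.1}$$
Suppose instead that each is a sum of independent indicators with mean at most $\mu$. Then $Ee^{V_c}\le e^{2\mu}$, and Jensen's inequality gives
$$E\max_cV_c\le H+2\mu. \tag{A.2}$$

**(c) Symmetrization and contraction.** For independent centred processes $V_i$, constants $|c_i|\le1$ and independent random signs $e_i$,
$$E\sup\Big|\sum_ic_iV_i\Big|\le2E\sup\Big|\sum_ie_iV_i\Big|. \tag{A.3}$$
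See Ledoux and Talagrand (1991, Theorem 4.4 and Lemma 6.3).

**(d) A trigonometric sum.** For all $R$ and $\theta$,
$$\Big|\sum_{1\le|r|\le R}\frac{e^{\mathrm ir\theta}}r\Big|=2\Big|\sum_{r=1}^R\frac{\sin r\theta}r\Big|\le2(1+\pi). \tag{A.4}$$
Indeed, for $0<\theta\le\pi$, the terms with $r\le1/\theta$ contribute at most 1 to the sine sum. Summation by parts bounds the rest by $\theta/\sin(\theta/2)\le\pi$.
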